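# Common Knowledge of Non-Rigid Abstract Groups: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups of agents are often picked out by properties whose bearers are not commonly known, as in 'it is common knowledge among those who know the password'. We study the *de re* reading of such statements: the description is evaluated once, at the current world, and ordinary common knowledge is ascribed to the agents it selects. We work over S5 models with arbitrary sets of agents, with an agent logic contained in the full μ-calculus. We classify the extensions of Humml and Schröder's abstract-group epistemic logic by non-rigid agent properties and a finite nonempty set of tests on an agent's own knowledge. If becoming fully informed never turns failure of a test into success, then satisfiability is 2ExpTime-complete. Otherwise it is $\Sigma^1_1$-hard, and there is no recursive axiomatization, over all models or over finite ones. The negative result also holds on plain Kripke models with just the descriptions 'those who know $\phi$' and 'those who do not'. Without any tests, it holds once two non-rigid names, or distributed knowledge of non-rigid groups, are added.

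## Introduction

A group has common knowledge of a fact if its members know the fact, know that they all know it, and so on. *Abstract-group epistemic logic* (AGEL; Humml and Schröder 2023) allows the group to be given by a formula of an agent logic such as $\mathcal{ALC}$. It is ExpTime-complete and has a complete axiomatization. Its descriptions are read *de re*, and they are also *rigid*: each denotes the same agents in every world.

Rigidity excludes many natural groups. There is usually uncertainty about who is infected, or who has learned of an outbreak. Humml and Schröder describe the loss of such groups as the price of tractability. They propose knowledge-based descriptions, non-rigid atoms and non-rigid names as further work.

We determine when that price has to be paid. We drop rigidity and keep the *de re* reading, so that $C_\psi\phi$ ascribes common knowledge of $\phi$ to the agents who actually satisfy $\psi$. Descriptions may use rigid and non-rigid symbols of an agent logic contained in the full μ-calculus, as well as *tests* on the described agent's knowledge. A test is *inclusive* if an agent who would pass it when fully informed passes it whatever she knows. Our results, for S5 models with no bound on the number of agents, are as follows.

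1. For every finite nonempty set of tests, satisfiability is 2ExpTime-complete if all tests are inclusive, and $\Sigma^1_1$-hard otherwise (Corollary 14). Thus 'the doctors who do not know $s$' is an admissible description, while 'the doctors who know $s$' rules out every recursive axiomatization.
2. The negative result needs no agent logic if both 'those who know $\phi$' and 'those who do not know $\phi$' are available (Theorem 15).
3. Non-rigid atoms and roles alone preserve decidability (Theorem 9). Adding two non-rigid names, distributed knowledge, or 'somebody knows' makes satisfiability $\Sigma^1_1$-hard (Theorem 16).

In all the negative cases, validity over finite models is not recursively enumerable either.

The difficulty is that each world selects its own groups, and these then govern paths arbitrarily far from that world. The decision procedure records how a small piece of a model looks from all other worlds at once. The undecidability proofs use sets of agents as data values and common knowledge to compare them.

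#### Related Work

Halpern and Shore (2004) treat common knowledge of rigid, possibly infinite groups. The established notions for non-rigid groups re-evaluate the group at each step of the iteration (Moses and Tuttle 1988; Fagin et al. 1995). Bílková, Christoff, and Roy (2021) axiomatize an operator of this kind for the names of Grove and Halpern (1993). They point out that it differs from ordinary common knowledge among the current members, which is the notion studied here. Bílková and Sedlár (2023) consider structured non-rigid groups without common knowledge, and Yang (2025) considers their distributed knowledge over a fixed finite set of agents. The operator $I$ suggested by Humml and Schröder quantifies over all worlds and hence defines rigid groups; we do not treat it.

Undecidability is known for languages that can refer to one individual across worlds. These include term-modal logics with assignments (Kooi 2008; Wang, Wei, and Seligman 2022) and modal description logics with non-rigid names and transitive closure (Artale et al. 2024). In our languages there are no variables, and the argument of a common knowledge operator is always a statement about worlds only. The decidable two-variable term-modal logic of Padmanabha and Ramanujam (2019) lacks common knowledge.

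We use several standard methods. Recurrent tilings (Harel 1985) were applied to another logic of common knowledge by Galimullin and Kuijer (2023). Enclosing consecutive machine configurations in alternating equivalence classes is familiar from guarded logics (Kieroński 2005). The upper bound combines mosaics and elimination (Pratt 1979; Blackburn, de Rijke, and Venema 2001) with the principle that local consistency along a tree implies global consistency (Beeri et al. 1983).

## Non-Rigid Abstract-Group Epistemic Logic

**Syntax.** The *agent logic* $\mathcal L_{\mathsf{Ag}}$ is a set of closed formulae of the full μ-calculus that contains all atoms and is closed under Boolean connectives. Propositional logic and $\mathcal{ALC}$ are examples. Each atom and role is declared *rigid* or *flexible*, with infinitely many atoms of each kind. We use two facts about the full μ-calculus: truth is invariant under disjoint unions, and satisfiability is in ExpTime (Vardi 1998).

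*World formulae* $\phi$ and *group formulae* $\psi$ are given by
$$\phi::=\bot\mid p\mid\neg\phi\mid\phi\land\phi\mid C_\psi\phi,\qquad \psi::=\alpha\mid\phi\mid\neg\psi\mid\psi\land\psi\mid K\psi,$$
where $p$ is a world atom and $\alpha\in\mathcal L_{\mathsf{Ag}}$. We call $\psi$ the *index* of $C_\psi\phi$, and put $P_\psi\phi=\neg C_\psi\neg\phi$. The *leaves* of a group formula are the agent and world formulae from which it is built by $\neg,\land,K$.

**Example 1.** The formula $C_{Ks}\,s$ says that the secret $s$ is common knowledge among those who know it. The index $\mathsf{Infected}\land\neg K\,\mathsf{Infected}$, with $\mathsf{Infected}$ flexible, describes the unwitting carriers of a disease.

**Semantics.** A *model* consists of nonempty sets $X$ of worlds and $Ag$ of agents, a valuation of the world atoms, an equivalence relation $\sim_a$ on $X$ for each agent $a$, and an agent model $\mathcal A_x$ on $Ag$ for each world $x$. The $\mathcal A_x$ agree on rigid symbols. A model is *finite* if $X$ and $Ag$ are. For $B\subseteq Ag$, let $\sim_B$ be the reflexive-transitive closure of $\bigcup_{a\in B}\sim_a$. The non-Boolean, non-atomic clauses are
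$$\begin{aligned}
x,a\models\alpha&\iff\mathcal A_x,a\models\alpha,\\
x,a\models\phi&\iff x\models\phi,\\
x,a\models K\psi&\iff y,a\models\psi\text{ for all }y\sim_a x,\\
x\models C_\psi\phi&\iff y\models\phi\text{ for all }y\sim_{\psi(x)}x,
\end{aligned}$$
where $\psi(x)=\{a\mid x,a\models\psi\}$. If all indices are agent formulae with only rigid symbols, this is AGEL. When analysing a model of a formula, we consider only the worlds connected to the *root* at which the formula holds. Thus $C_\top$ acts as a universal modality.

**Remark 2.** Let the only nontrivial classes be given by $x\sim_a y\sim_b z$, and let $p$ fail only at $z$. Let $\psi(x)=\{a,b\}$ and $\psi(y)=\psi(z)=\{a\}$. Every iteration of 'everyone in $\psi$ knows' applied to $p$ holds at $x$. Nevertheless $C_\psi p$ fails at $x$, since $a$ and $b$ do not have common knowledge of $p$.

**Definition 3.** A *template* is a formula $\gamma(z_1,\dots,z_m)$ of propositional modal logic with the single box $K$. Let $\gamma^\circ$ arise by deleting every $K$. The template is *inclusive* if $\gamma^\circ\to\gamma$ is S5-valid. It is a *test* if it is not S5-equivalent to $\gamma^\circ$.

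For a finite set $\Gamma$ of templates, $\mathrm{AGEL}(\Gamma)$ is the fragment whose indices are built by $\land,\lor$ from agent formulae and instances $\gamma(\theta_1,\dots,\theta_m)$. Here $\gamma\in\Gamma$, and each $\theta_i$ is an agent formula or a world formula of $\mathrm{AGEL}(\Gamma)$.

The truth value of an instance at $(x,a)$ depends only on the vector $u\in\{0,1\}^m$ of values of its arguments there, and on the set $U\ni u$ of such vectors in the $\sim_a$-class of $x$. We denote it by $\gamma(u,U)$. Then $\gamma^\circ$ has value $\gamma(u,\{u\})$, and $\gamma$ is inclusive iff $\gamma(u,\{u\})$ always implies $\gamma(u,U)$.

**Example 4.** The tests $\neg Kz$ and $\neg Kz\land\neg K\neg z$ are inclusive. So is $Kz\land\neg Kz'\land\neg K\neg z'$, 'knows $z$ but not whether $z'$'. The tests $Kz$ and $Kz\lor K\neg z$ are not inclusive. The operator 'everybody knows' is definable with an inclusive test, as $E\phi=C_{\neg K\phi}\,\phi$.

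## Complexity

We first treat inclusive tests. Full proofs of all results are in the appendix.

### Lower Bound: Reduction from Alternating Machines

Fix an alternating machine with a 2ExpTime-hard word problem that works in space $2^n$, with $n$ polynomial in the input length (Chandra, Kozen, and Stockmeyer 1981). We normalize it as usual. Existential and universal turns, numbered $0$ and $1$, alternate, beginning with $0$. A configuration is a map $c:\mathbb Z_{2^n}\to\Delta$. For $b=0,1$ it has the $b$-successor $i\mapsto\delta_b(c(i-1),c(i),c(i+1))$, and halting configurations repeat. The input is accepted iff the existential player can avoid a symbol $\mathsf{rej}$ forever.

Let $\gamma$ be an inclusive test. There are $u\in U$ with $\gamma(u,\{u\})$ false and $\gamma(u,U)$ true. Take a world atom $g$, and call the $\neg g$-worlds *cells*. Choose propositional world formulae $\bar\theta$ that have value $u$ at cells and copy a tuple of fresh atoms at $g$-worlds.

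Each world has an *address*, given by atoms $p_1,\dots,p_n$, and a propositionally coded *label* $\lambda=(q,m,c^-c^0c^+)$. The label consists of a turn, a move and a window of three symbols. The *required* moves are $m$ if $q=0$, and both moves if $q=1$.

Boolean combinations of rigid atoms partition the agents into link sorts $h_0,h_1,v_{q,b}$ and a further sort $d$. Put $h=h_0\lor h_1$, and let $L$ be the disjunction of the link sorts. Boolean combinations $k_0,\dots,k_n$ of flexible atoms give a second partition. For a disjunction $A$ of link sorts and a property $\chi$ of labels, put
$$\mathsf{Same}(A,\chi)=C_{A\lor(d\land k_0)}(g\to\chi)\ \land\bigwedge_{i=1}^n\ \bigwedge_{l\in\{p_i,\neg p_i\}}\big(l\to C_{A\lor(d\land k_i)}(g\to\neg l)\big).$$
This will impose $\chi$ on all $A$-reachable cells with the current address.

Under $C_\top$, we require the following of each cell with label $\lambda$ as above and address parity $r$.

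- **(A1)** $c^0\ne\mathsf{rej}$ and $C_L\neg g$. Turn and move are constant along $h$. Address and label are constant along $d$.
- **(A2)** $P_{d\land\gamma(\bar\theta)}\,g$.
- **(A3)** Some $h_r$-reachable world has parity $1-r$. Every such world has the next address modulo $2^n$ and a window beginning with $c^0c^+$.
- **(A4)** $\mathsf{Same}(h,\lambda)$.
- **(A5)** For each required $b$, some $v_{q,b}$-reachable world has turn $1-q$, and $\mathsf{Same}(h\lor v_{q,b},\chi_b)$ holds. Here $\chi_b$ says: if the turn is $1-q$, then the middle symbol is $\delta_b(c^-,c^0,c^+)$.

Finally, the root is a cell with turn $0$, and each world $h$-reachable from it has the middle symbol that the initial configuration has at its address.

**Theorem 5 (Lower complexity bound).** *If $\Gamma$ contains an inclusive test, then satisfiability in $\mathrm{AGEL}(\Gamma)$ is 2ExpTime-hard.*

*Proof sketch.* By (A2), a single agent joins any given cell to a $g$-world. Each other cell must place this agent in some $k_i$, and must use $k_0$ if the two addresses coincide. Hence $\mathsf{Same}$ has the intended effect, and the $h$-classes describe a winning strategy. ∎

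### Upper Bound: Elimination of Mosaics

Let all templates in $\Gamma$ be inclusive, and fix a formula $\rho$ of $\mathrm{AGEL}(\Gamma)$ of size $n$. For an index $\psi$, let $\psi^\circ$ arise by deleting every $K$ outside the leaves. Inclusiveness is preserved by $\land$ and $\lor$, so $\psi^\circ$ implies $\psi$.

Let $\Sigma$ be the set of world subformulae of $\rho$, including those within indices. Let $\Sigma_C$ consist of those of the form $C_\psi\phi$, and let $\Psi$ be the set of their indices. A *world type* is a subset of $\Sigma$ that respects the Boolean connectives. An *agent type* is a set of agent formulae occurring as leaves in $\Psi$.

A nonempty set $\Theta$ of agent types is *compatible* if there are a set $B$, an element $a\in B$, and agent models $\mathcal B_t$ on $B$, for $t\in\Theta$, that agree on rigid symbols and such that $a$ has type $t$ in $\mathcal B_t$.

A mosaic describes one agent at a few worlds. A view describes this piece from some world $x$, possibly a distant one. It records the type of $x$, the agent's type and groups at $x$, and what the groups selected at $x$ commonly know at each point of the piece.

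**Definition 6 (Mosaic).** A *view* on a set $Y$ is a tuple $(\tau,t,\Phi,O)$ consisting of a world type, an agent type, a set $\Phi\subseteq\Psi$, and a map $O:Y\to\mathcal P(\Sigma_C)$. A *mosaic* consists of

- a nonempty set $Y$ of at most $3(n+1)$ points, with an equivalence relation $\approx$;
- a world type $\sigma(y)$ for each point $y$;
- a set $\mathcal V$ of views on $Y$;
- for each point $y$, an *own view* $(\sigma(y),t_y,\Phi_y,O_y)\in\mathcal V$.

For all $(\tau,t,\Phi,O)\in\mathcal V$ and all points $y,y'$, we require:

- **(M1)** If $C_\psi\phi\in O(y)$, then $\phi\in\sigma(y)$.
- **(M2)** If $\psi\in\Phi$, $y\approx y'$ and $C_\psi\phi\in O(y)$, then $C_\psi\phi\in O(y')$.
- **(M3)** If $\psi\in\Psi$ and $\psi^\circ$ is true when the true leaves are those in $\tau\cup t$, then $\psi\in\Phi$.
- **(M4)** $O_y(y)=\sigma(y)\cap\Sigma_C$. Moreover, $\Phi_y$ is the set of indices true at $y$ in the S5 model $(Y,\approx)$ whose true leaves at each point $z$ are those in $\sigma(z)\cup t_z$.
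- **(M5)** The set of agent types occurring in $\mathcal V$ is compatible.

The *trace* of the mosaic on a tuple $\bar y$ of points consists of $\sigma(\bar y)$, the set $\{(\tau,O(\bar y))\mid(\tau,t,\Phi,O)\in\mathcal V\}$, and the tuple $O_y(\bar y)$ for each entry $y$ of $\bar y$.

**Definition 7 (Fan).** A *fan* for $C_\psi\phi$ is a sequence of mosaics $Q_1,\dots,Q_m$, $m\ge1$, with points $w_i,u_i,v_i$ in $Q_i$, such that

- $u_i\approx v_i$, $v_i\notin\{w_i,u_i\}$, and $u_i=w_i$ iff $i=1$;
- $\psi\in\Phi_{w_i}$ for all $i$, and $\phi\notin\sigma(v_m)$;
- for $i<m$, the trace of $Q_i$ on $(w_i,v_i)$ equals that of $Q_{i+1}$ on $(w_{i+1},u_{i+1})$.

A *request* of a point $y$ is a formula $C_\psi\phi\in\Sigma_C\setminus\sigma(y)$ with $\phi\in\sigma(y)$. A set $\mathcal Q$ of mosaics is *closed* if every request of every point $y$ of every $Q\in\mathcal Q$ has a fan within $\mathcal Q$ such that the trace of $Q_1$ on $w_1$ equals that of $Q$ on $y$.

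**Lemma 8.** *The formula $\rho$ is satisfiable iff some mosaic in some closed set has a point whose type contains $\rho$.*

*Proof sketch.* Glue fans into a tree, with a fresh agent for each mosaic. That agent is fully informed outside her mosaic. By (M3), this puts her in no group that the views have not accounted for. Equality of traces extends the own views of each world to a coherent choice of views on the whole tree. ∎

There are doubly exponentially many mosaics, and the largest closed set can be computed by elimination.

**Theorem 9 (Upper complexity bound).** *If all templates in $\Gamma$ are inclusive, in particular if $\Gamma=\emptyset$, then satisfiability in $\mathrm{AGEL}(\Gamma)$ is in 2ExpTime.*

## Non-Axiomatizability and Finite Models

We say that a logic has **property (U)** if its satisfiability problem is $\Sigma^1_1$-hard and its unsatisfiable formulae are recursively inseparable from those with a finite model. Its valid formulae are then not recursively enumerable. Neither are the formulae valid in finite models, since finite satisfiability is recursively enumerable for all our logics.

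A *tile system* $\mathcal T$ is a finite set $T$ with horizontal and vertical matching relations and a distinguished tile $t_*$. A *tiling* is a map $f:\mathbb N^2\to T$ respecting the relations. It is *recurrent* if $f(i,0)=t_*$ for infinitely many $i$, and *periodic* if it factors through some $\mathbb Z_N^2$. Existence of a recurrent tiling is $\Sigma^1_1$-complete (Harel 1985). The systems without a tiling are recursively inseparable from those with a periodic tiling (Gurevich and Koryakov 1972).

We use the link sorts $L=\{h_0,h_1,e,v_0,v_1\}$ and two data sorts $d_0,d_1$. Let $\mathsf{Srt}$ be the set of all seven. In the first instance, the sorts are Boolean combinations of rigid atoms that partition the agents, and $G_A$ is the disjunction of $A\subseteq\mathsf{Srt}$. To dispense with the agent logic later, we rely only on the following weaker property.

**Definition 10.** A model, together with groups $G_A$ for $A\subseteq\mathsf{Srt}$, is *sorted* if

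- at each world, each agent has at most one sort;
- $G_A(x)$ consists of the agents who have no sort outside $A$ at $x$;
- $G_A(x)=G_A(y)$ whenever $x\sim_a y$ for some $a\in G_A(x)$.

We write $x\approx_A y$ for $x\sim_{G_A(x)}y$.

Take world atoms $s,g$. Write $C_A$ for $C_{G_A}$ and $C^s_A$ for $C_{G_A\land Ks}$, and similarly for $P$. Each world has exactly one propositionally coded label $\lambda=(p,q,t)\in\{0,1\}^2\times T$. Its components, the column parity, the row parity and the tile, are expressed by formulae $\mathsf{col}_p,\mathsf{row}_q,t$. The formulae $\mathsf{right}(t)$ and $\mathsf{up}(t)$ say that the current tile may stand to the right of $t$, respectively above $t$. Put
$$\mathsf{cell}=s\land\neg g,\qquad\mathsf{goal}=\mathsf{col}_0\land t_*.$$

A cell $x$ has two *registers*. The value $\mathrm{val}_r(x)$ is the set of agents who, at $x$, have sort $d_r$ and know $s$. The two values will identify the column of $x$ and the next column. We say that $h_r$ *preserves* register $r$, that $e$ preserves register $1$, and that $v_0,v_1$ preserve both.

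The formula $\rho_{\mathcal T}$ says that the root is a cell and that every cell with label $\lambda=(p,q,t)$ satisfies
$$\begin{aligned}
&\text{(T1)}&&C_L\,\mathsf{cell}\\
&\text{(T2)}&&P_{h_{1-p}}(\mathsf{col}_{1-p}\land\mathsf{row}_q\land\mathsf{right}(t))\ \land\ P_{v_q}(\mathsf{col}_p\land\mathsf{row}_{1-q})\\
&\text{(T3)}&&C^s_{\ell,d_r}\,s\quad\text{whenever }\ell\text{ preserves }r\\
&\text{(T4)}&&P^s_{d_r}\big(g\land\lambda\land C_{d_{1-r}}(g\land\lambda)\big)\quad\text{for }r=0,1\\
&\text{(T5)}&&C^s_{\mathsf{Srt}}(g\land\mathsf{col}_p\to s)\\
&\text{(T6)}&&C^s_{h_0,h_1,e,d_0,d_1}(g\land\mathsf{col}_p\to t)\\
&\text{(T7)}&&C^s_{h_0,h_1,v_q,d_0,d_1}(g\land\mathsf{col}_p\land\mathsf{row}_{1-q}\to\mathsf{up}(t)),
\end{aligned}$$
and that every world satisfies
$$\text{(T8)}\quad s\to C^s_{d_0,d_1}s,\qquad\qquad\text{(T9)}\quad\neg\mathsf{goal}\to C_e\neg\mathsf{goal}.$$
Further, put
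$$\rho^{\mathrm{rec}}_{\mathcal T}=\rho_{\mathcal T}\land\mathsf{goal}\land C_{h_0,h_1}P_{h_0,e}\,\mathsf{goal}.$$

The key is (T4). It attaches to a cell $y$ a $g$-world that is reached through one register of $y$. A distant cell with the same value in that register also reaches this world, and can inspect the other register there.

**Lemma 11 (Register Lemma).** *Let $x,y$ be cells in a sorted model of $\rho_{\mathcal T}$.*

1. *If $x\approx_\ell y$ and $\ell$ preserves $r$, then $\mathrm{val}_r(x)=\mathrm{val}_r(y)$.*
2. *Suppose that $x\approx_A y$ with $A\subseteq L$, and that $x,y$ agree in column parity and in one register. Then they agree in both registers. If $A=\{h_0,h_1,e\}$, they have the same tile. If $A=\{h_0,h_1,v_q\}$ and their row parities are $q$ and $1-q$ respectively, then the tile of $y$ may stand above that of $x$.*

**Lemma 12 (Tiling Lemma).** *A sorted model of $\rho_{\mathcal T}$ yields a tiling, and a sorted model of $\rho^{\mathrm{rec}}_{\mathcal T}$ yields a recurrent tiling. Conversely, a periodic tiling yields a finite model of $\rho_{\mathcal T}$, and a recurrent tiling yields a model of $\rho^{\mathrm{rec}}_{\mathcal T}$, both with rigid sorts.*

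So rigid atoms and the single description $Ks$ already give (U). Every test that is not inclusive can simulate this description.

**Theorem 13.** *If $\Gamma$ contains a test that is not inclusive, then $\mathrm{AGEL}(\Gamma)$ has property (U), even if agent formulae are restricted to Boolean combinations of rigid atoms.*

**Corollary 14 (Dichotomy).** *Let the agent logic be a fragment of the full μ-calculus as above, and let $\Gamma$ be a finite nonempty set of tests. If all of them are inclusive, then satisfiability in $\mathrm{AGEL}(\Gamma)$ is 2ExpTime-complete. Otherwise it is $\Sigma^1_1$-hard, and $\Sigma^1_1$-complete if the agent logic is contained in $\mathcal{ALC}$.*

Sorts can also be coded by what an agent is unable to observe.

**Theorem 15 (Plain Kripke models).** *The logic*
$$\phi::=\bot\mid p\mid\neg\phi\mid\phi\land\phi\mid C_{K\phi}\,\phi\mid C_{\neg K\phi}\,\phi,$$
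*interpreted over S5 Kripke models with arbitrary sets of agents, has property (U), and its satisfiability problem is $\Sigma^1_1$-complete. The same holds with the last operator replaced by 'everybody knows'.*

Finally, we consider other additions. A *non-rigid name* is a flexible atom that holds of exactly one agent at each world. Distributed knowledge $D_\psi\phi$ holds at $x$ if $\phi$ holds at every $y$ such that $x\sim_a y$ for all $a\in\psi(x)$. The formula $S_\psi\phi$ holds at $x$ if some member of $\psi(x)$ knows $\phi$ at $x$.

**Theorem 16.** *Each of the following extensions of $\mathrm{AGEL}(\emptyset)$ has property (U), already with a propositional agent logic: by $D_\psi$; by $S_\psi$; by two non-rigid names.*

## Conclusions

*De re* common knowledge does not need rigid groups to be decidable. It tolerates non-rigid atoms and roles, together with exactly those knowledge tests that are inclusive. Every other test, as well as non-rigid names or distributed knowledge of non-rigid groups, excludes a recursive axiomatization.

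Several questions remain open. Our decision procedure constructs models with possibly infinitely many agents, and we have not settled finite satisfiability for inclusive tests or given a Hilbert system for them. For $\mathrm{AGEL}(\emptyset)$ there is a gap between the ExpTime lower bound inherited from AGEL and Theorem 9. We also do not know whether the logic of Theorem 15 stays undecidable with $C_{K\phi}$ as its only modality.

## References

Artale, A.; Kontchakov, R.; Mazzullo, A.; and Wolter, F. 2024. Non-Rigid Designators in Modal and Temporal Free Description Logics. arXiv:2405.07656.

Beeri, C.; Fagin, R.; Maier, D.; and Yannakakis, M. 1983. On the Desirability of Acyclic Database Schemes. *J. ACM* 30(3).

Bílková, M.; Christoff, Z.; and Roy, O. 2021. Revisiting Epistemic Logic with Names. In *TARK 2021*. arXiv:2106.11493.

Bílková, M.; and Sedlár, I. 2023. Epistemic Logics of Structured Intensional Groups. In *TARK 2023*. arXiv:2307.05056.

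Blackburn, P.; de Rijke, M.; and Venema, Y. 2001. *Modal Logic*. Cambridge University Press.

Chandra, A.; Kozen, D.; and Stockmeyer, L. 1981. Alternation. *J. ACM* 28(1).

Fagin, R.; Halpern, J.; Moses, Y.; and Vardi, M. 1995. *Reasoning About Knowledge*. MIT Press.

Galimullin, R.; and Kuijer, L. 2023. Satisfiability of Arbitrary Public Announcement Logic with Common Knowledge is $\Sigma^1_1$-hard. arXiv:2307.05060.

Grove, A.; and Halpern, J. 1993. Naming and Identity in Epistemic Logics Part I: The Propositional Case. *J. Log. Comput.* 3(4).

Gurevich, Y.; and Koryakov, I. 1972. Remarks on Berger's Paper on the Domino Problem. *Siberian Math. J.* 13.

Halpern, J.; and Shore, R. 2004. Reasoning About Common Knowledge with Infinitely Many Agents. *Inf. Comput.* 191(1).

Harel, D. 1985. Recurring Dominoes: Making the Highly Undecidable Highly Understandable. *Ann. Discrete Math.* 24.

Humml, M.; and Schröder, L. 2023. Common Knowledge of Abstract Groups. In *AAAI 2023*. arXiv:2211.16284.

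Kieroński, E. 2005. Results on the Guarded Fragment with Equivalence or Transitive Relations. In *CSL 2005*.

Kooi, B. 2008. Dynamic Term-Modal Logic. In *A Meeting of the Minds*. College Publications.

Moses, Y.; and Tuttle, M. 1988. Programming Simultaneous Actions Using Common Knowledge. *Algorithmica* 3.

Padmanabha, A.; and Ramanujam, R. 2019. Two Variable Fragment of Term Modal Logic. In *MFCS 2019*.

Pratt, V. 1979. Models of Program Logics. In *FOCS 1979*.

Vardi, M. 1998. Reasoning about the Past with Two-Way Automata. In *ICALP 1998*.

Wang, Y.; Wei, Y.; and Seligman, J. 2022. Quantifier-Free Epistemic Term-Modal Logic with Assignment Operator. *Ann. Pure Appl. Log.* 173(3).

Yang, Y. 2025. Impure Simplicial Complex and Term-Modal Logic with Assignment Operators. arXiv:2511.22391.

## Details and Full Proofs

In the models constructed below, all indistinguishability classes that are not mentioned are singletons.

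### Proof of Theorem 5

There are constantly many labels, and conditions on addresses can be written bit by bit. So the formula has polynomial size.

*From a model to a strategy.* Let $y$ be a cell. By (A2), the group $d\land\gamma(\bar\theta)$ is nonempty at $y$. An agent whose class contains only cells gives $\gamma(\bar\theta)$ the value $\gamma(u,\{u\})$, which is false. Hence there are an agent $a$ of sort $d$ and a $g$-world $z$ with $y\sim_a z$. By (A1), $z$ has the address and label of $y$.

Suppose that $x$ satisfies $\mathsf{Same}(A,\chi)$, has the address of $y$, and reaches $y$ through $A$. At $x$, the agent $a$ satisfies some $k_i$, so $x$ reaches $z$ through $A\lor(d\land k_i)$. If $i\ge1$, then $x$ and $z$ would differ on $p_i$. So $i=0$, and $\chi$ holds at $z$ and hence at $y$.

Now consider the $h$-class of a cell. By (A1), it consists of cells with a common turn and move. By (A3), all addresses occur in it, and by (A4) the address determines the label. The middle symbols therefore form a configuration without $\mathsf{rej}$. By (A3), the windows are those of this configuration.

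Let $b$ be a required move. By (A5), the class is joined through $v_{q,b}$ to an $h$-class with turn $1-q$. Every cell of the first class reaches every cell of the second through $h\lor v_{q,b}$. By (A5) again, the second class represents the $b$-successor. Starting from the class of the root, the existential player can thus stay within represented configurations, and wins.

*From a strategy to a model.* Take a winning strategy tree. For each node $\nu$ and address $i$, create a cell $(\nu,i)$ with the appropriate label, using move $0$ at universal nodes. Take one agent of each link sort. The agent $h_r$ pairs $(\nu,i)$ with $(\nu,i+1)$ for $i\equiv r\pmod 2$. The agent $v_{q,b}$ pairs $(\nu,i)$ with $(\nu',i)$ if $\nu$ has turn $q$ and $b$-child $\nu'$.

Each cell $y$ gets a private agent $a_y$ of sort $d$. Her class at $y$ consists of $y$ and, for each vector in $U\setminus\{u\}$, a $g$-world that realizes this vector and has the address and label of $y$. This gives (A2).

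At a cell $x$, put $a_y$ in $k_0$ if $x$ and $y$ have the same address. Otherwise put her in $k_i$ for the least $i$ such that they differ on $p_i$. Then $\mathsf{Same}(A,\chi)$ holds at $x$ provided that $\chi$ holds at all $A$-reachable cells with the address of $x$. From a node with turn $q$, the group $h\lor v_{q,b}$ reaches only that node and its $b$-child. So (A4) and (A5) hold. The remaining conditions hold by construction. ∎

### Proof of Lemma 8

*Only if.* Fix a model of $\rho$, and let $\sigma(x)$ be the set of formulae in $\Sigma$ true at $x$. For worlds $x,y$, put
$$O_x(y)=\{C_\psi\phi\in\Sigma_C\mid z\models\phi\text{ for all }z\sim_{\psi(x)}y\}.$$

Call a set $Y$ of worlds *$a$-saturated* if, whenever a subformula $K\chi$ of $\rho$ fails at $(y,a)$ with $y\in Y$, then $\chi$ fails at $(y',a)$ for some $y'\in Y$ with $y'\sim_a y$. The value of $K\chi$ for $a$ is constant on each $\sim_a$-class. Hence any three worlds lie in an $a$-saturated set of size at most $3(n+1)$.

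For a nonempty $a$-saturated $Y$ within this bound, define $Q(a,Y)$ as follows. The relation $\approx$ is the restriction of $\sim_a$. Every world $x$ of the model contributes the view
$$\big(\sigma(x),\ \text{the type of }a\text{ in }\mathcal A_x,\ \{\psi\in\Psi\mid a\in\psi(x)\},\ O_x|_Y\big).$$
The own view of a point is the one it contributes.

Conditions (M1) and (M2) follow from the definition of $O_x$. Condition (M3) holds because $\psi^\circ$ implies $\psi$. The first part of (M4) is the semantics of $C_\psi$, and the second follows from saturation by induction on group formulae. The models $\mathcal A_x$ with the element $a$ witness (M5). Note that the trace of $Q(a,Y)$ on a tuple of worlds depends on neither $a$ nor $Y$.

Let $C_\psi\phi$ be a request of $y$. Take a shortest path $y=y_0\sim_{a_1}y_1\sim_{a_2}\dots\sim_{a_m}y_m$ with all $a_i\in\psi(y)$ and $y_m\not\models\phi$. Its worlds are distinct, and $m\ge1$. Choose mosaics $Q(a_i,Y_i)$ containing $(w_i,u_i,v_i)=(y,y_{i-1},y_i)$. They form the required fan. So the set of all $Q(a,Y)$ is closed, and one of its members contains the root.

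*If.* We build a tree of copies of mosaics from the closed set, starting with one that has $\rho$ in the type of a point. Whenever a world $y$ first appears in a copy $Q$, we attach a fresh copy of a suitable fan for each request of $y$. We make $Q_1$ a child of $Q$ and $Q_{i+1}$ a child of $Q_i$. We identify all $w_i$ with $y$, and each $u_{i+1}$ with $v_i$. All other points become new worlds.

Let $X$ be the resulting set of worlds. By construction:

- each mosaic of the tree embeds into $X$;
- adjacent mosaics have equal traces on their common worlds;
- the mosaics containing any given world form a connected subtree.

In particular, $\sigma$ is well defined on $X$, and we use it to interpret world atoms.

Fix $x\in X$. We choose a view $(\sigma(x),t^x_Q,\Phi^x_Q,O^x_Q)$ in every mosaic $Q$ of the tree. If $Q$ contains $x$, we take the own view of $x$. By the third component of traces, these choices agree in $O$ on the common worlds of adjacent mosaics. We then proceed outwards from this subtree. When a view has been chosen in $Q$, the second component of traces provides a view in the next mosaic that has world type $\sigma(x)$ and the same values of $O$ on the common worlds. By connectedness, the maps $O^x_Q$ combine into one map $O^x:X\to\mathcal P(\Sigma_C)$.

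For each $Q$ in the tree, take a private witness $B_Q,a_Q,(\mathcal B_{Q,t})_t$ of (M5). Put
$$Ag=\biguplus_Q B_Q,\qquad\mathcal A_x=\biguplus_Q\mathcal B_{Q,t^x_Q}.$$
The $\mathcal A_x$ agree on rigid symbols. By invariance under disjoint unions, $a_Q$ has type $t^x_Q$ in $\mathcal A_x$. Let $\sim_{a_Q}$ be $\approx$ on the points of $Q$ and equality elsewhere. For all other agents, let $\sim_a$ be equality.

We show by induction on formulae in $\Sigma$ that each holds at $x$ iff it belongs to $\sigma(x)$. Only the case $C_\psi\phi$ needs an argument. The inductive hypothesis covers $\phi$ and the world leaves of $\psi$. It gives the following two facts.

(i) If $Q$ contains $x$, then $a_Q\in\psi(x)$ iff $\psi\in\Phi^x_Q$. Indeed, at every point $z$ of $Q$, the agent $a_Q$ has type $t^z_Q=t_z$, so (M4) applies.

(ii) If $Q$ does not contain $x$, then $a_Q\in\psi(x)$ implies $\psi\in\Phi^x_Q$. Indeed, the class of $a_Q$ at $x$ is $\{x\}$. So $\psi$ and $\psi^\circ$ have the same value there, and (M3) applies.

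Suppose that $C_\psi\phi\in\sigma(x)$. Then $C_\psi\phi\in O^x(x)$ by (M4). Every nontrivial step by an agent in $\psi(x)$ is a step by some $a_Q$ within $Q$, and then $\psi\in\Phi^x_Q$ by (i) and (ii). By (M2), we get $C_\psi\phi\in O^x(y)$ for every $y\sim_{\psi(x)}x$. By (M1) and the inductive hypothesis, all such $y$ satisfy $\phi$.

Suppose that $C_\psi\phi\notin\sigma(x)$. If $\phi\notin\sigma(x)$, then $x$ itself refutes $C_\psi\phi$. Otherwise a fan for this request was attached at $x$. All its mosaics contain $x$, so their agents lie in $\psi(x)$ by (i). They lead from $x$ to $v_m$, where $\phi$ fails. ∎

### Proof of Theorem 9

There are $2^{O(n^2)}$ views on a given set of at most $3(n+1)$ points, and hence $2^{2^{O(n^2)}}$ candidate mosaics up to isomorphism. Conditions (M1)–(M4) are checked directly.

To check compatibility of $\Theta$, form for each $t\in\Theta$ the conjunction of the agent leaves in $t$ and the negations of the other agent leaves. Use a separate copy of the flexible symbols for each $t$. Then $\Theta$ is compatible iff the conjunction of these formulae is satisfiable. This conjunction has size $2^{O(n)}$, so the check takes doubly exponential time.

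Starting with all mosaics, repeatedly delete any mosaic that has a request without a suitable fan among the remaining ones. Existence of a fan is a reachability problem in a graph whose vertices are mosaics with three marked points. No member of a closed set is ever deleted, and the final set is closed. The whole computation takes doubly exponential time, and Lemma 8 gives the answer. ∎

### Proof of Lemma 11

In a sorted model, $G_A$ is constant along paths through $G_A$. So $\approx_A$ is an equivalence relation, and it is contained in $\approx_{A'}$ for $A\subseteq A'$. For $d\notin A$, the agents of sort $d$ are those in $G_{A\cup\{d\}}\setminus G_A$. This gives:

(a) If $x\approx_A y$ and $d\notin A$, then the same agents have sort $d$ at $x$ and at $y$.

Let $B=G_A\land Ks$. If $x\models C^s_As$ and $x\sim_{B(x)}y$, then any further step from $y$ by a member of $B(x)$ ends in an $s$-world. As $G_A(x)=G_A(y)$, we obtain:

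(b) If $x\models C^s_As$ and $x\sim_{B(x)}y$, then $y\models s$ and $B(x)\subseteq B(y)$.

Finally, (T1) gives:

(c) At a cell $x$, all members of $G_L(x)$ know $s$.

*Claim 1.* By (c), $x$ reaches $y$ through $(G_{\ell,d_r}\land Ks)(x)$. By (T3), (b) and (a), we have $\mathrm{val}_r(x)\subseteq\mathrm{val}_r(y)$. The other inclusion is symmetric.

*Claim 2.* Let $\mathrm{val}_r(x)=\mathrm{val}_r(y)$, and let $z$ witness (T4) for $r$ at $y$. Then $z$ satisfies $g$ and has the label of $y$. Each agent on the path from $y$ to $z$ either lies in $\mathrm{val}_r(y)=\mathrm{val}_r(x)$ or has no sort at $y$. In the latter case she lies in $G_A(y)=G_A(x)$. By (c), $x$ therefore reaches $z$ through
$$(G_{A\cup\{d_0,d_1\}}\land Ks)(x).$$
The claims about tiles now follow from (T6) and (T7).

Let $a\in\mathrm{val}_{1-r}(x)$. By (a), she has sort $d_{1-r}$ at $y$ and at $z$. By (T4), every $z'\sim_a z$ satisfies $g$ and has the column parity of $x$. Also, $x$ reaches $z'$ through agents who know $s$ at $x$. So (T5) gives $z'\models s$. Thus $a\in B(z)$, where $B=G_{d_0,d_1}\land Ks$.

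We have $y\sim_{B(y)}z$. By (T8) and (b), $z\models s$ and $B(y)\subseteq B(z)$. Hence $z\sim_{B(z)}y$, and the same argument gives $B(z)\subseteq B(y)$. So $a\in\mathrm{val}_{1-r}(y)$. The other inclusion is again symmetric. ∎

### Proof of Lemma 12

*From models to tilings.* This part uses only the conditions at the root, (T1), (T2), (T9) and the conclusions of Lemma 11.

Let $x_{0,0}$ be the root. Choose $x_{0,j+1}$ as a vertical witness of (T2) at $x_{0,j}$, and $x_{i+1,j}$ as a horizontal witness at $x_{i,j}$. These worlds are cells by (T1), and their tiles match horizontally.

Let row $j$ have parity $q$. The cells $x_{i,j}$ and $x_{i,j+1}$ have the same column parity and opposite row parities, and are related by $\approx_{h_0,h_1,v_q}$. They agree in both registers, by induction on $i$. For $i=0$ this is Lemma 11(1). In the step from a column of parity $p$, both rows preserve register $1-p$, and Lemma 11(2) gives agreement in the other register. By the same lemma, the tiles match vertically.

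Now assume $\rho^{\mathrm{rec}}_{\mathcal T}$, and write $x_i=x_{i,0}$. Then $x_0$ is a goal, and $x_i$ has column parity $i\bmod2$. Suppose that there is a last goal $x_m$. Then $m$ is even.

Call $y$ a *twin* of $x_i$ if $y\approx_{h_0,h_1,e}x_0$ and $y$ agrees with $x_i$ in column parity and in some register. By Lemma 11(2), a twin agrees with $x_i$ in both registers and in its tile. Let $Z$ be the set of twins of the $x_i$ with $i>m$. It contains $x_{m+1}$ and contains no goal.

Let $y$ be a twin of $x_i$ with $i>m$, and let $y\approx_\ell y'$ with $\ell\in\{h_0,e\}$. Let $r$ be the register that $\ell$ preserves, and choose $k\in\{i,i+1\}$ with $k\equiv r\pmod2$. Then $x_{k-1}\approx_{h_r}x_k$. So $x_{k-1}$, $x_k$, $y$ and $y'$ agree in register $r$, and $y'$ is a twin of $x_{k-1}$ or of $x_k$.

Hence $y'\in Z$, unless $k-1=m$ and $y'$ is a twin of $x_m$. In that case $k$ is odd, so $\ell=e$, and $y'$ is a goal. This contradicts (T9) at $y$. Thus $Z$ is closed under $\approx_{h_0}$ and $\approx_e$. Since $G_{h_0,e}=G_{h_0}\cup G_e$ at every world, it is closed under $\approx_{h_0,e}$. This contradicts $x_{m+1}\models P_{h_0,e}\mathsf{goal}$.

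*From tilings to models.* We regard a periodic tiling $f$ as defined on $\mathbb Z_N^2$ with $N\ge4$ even. From a recurrent tiling we delete initial columns, so that $f(i,0)=t_*$ for $i=0$ and for infinitely many even $i$.

Take one agent of each link sort, and for each column $i$ an agent $c_i$ of sort $d_{i\bmod2}$. The position $(i,j)$ *owns* $c_i$ and $c_{i+1}$. It has six worlds, all with label $(i\bmod2,\,j\bmod2,\,f(i,j))$:

- a cell;
- two *gates*, numbered $0$ and $1$, which satisfy $s\land g$;
- for each of these three worlds $w$, a *shadow* $w^-$, which differs from $w$ only in falsifying $s$.

The nontrivial classes are the following pairs.

- The owned agent of sort $d_r$ pairs the cell with gate $r$.
- Every column agent not owned by the position pairs each of the three worlds $w$ with $w^-$.
- The agent $h_r$ pairs the cells $(i,j),(i+1,j)$ with $i+1\equiv r\pmod2$.
- The agent $e$ pairs the cells $(i,j),(i+1,j)$ with $i$ even and $f(i,j)\ne t_*$.
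- The agent $v_q$ pairs the cells $(i,j),(i,j+1)$ with $j\equiv q\pmod2$.

At a cell or gate, the agents who know $s$ are thus the link agents and the two owned agents.

Conditions (T1), (T2) and (T9) are immediate. A link preserving $r$ joins cells that own the same agent of sort $d_r$. So the group in (T3) reaches only these cells and their gates numbered $r$. The group in (T8) reaches only the cell and the gates of one position. Gate $r$ witnesses (T4), because agents of sort $d_{1-r}$ lead from it only to its shadow.

At the cell $(i,j)$, the only column agents in the groups of (T5)–(T7) are $c_i$ and $c_{i+1}$. Reaching a $g$-world of a position requires an agent owned by that position. So every reachable $g$-world lies in column $i-1$, $i$ or $i+1$, and in column $i$ if it has the parity of $i$. No shadow in column $i$ is reachable, which gives (T5). The group in (T6) stays in row $j$, and the group in (T7) stays in rows $j,j+1$. This gives those two conditions.

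In the recurrent case, moving right along $h_0$ and $e$ leads from any cell of row $0$ to a goal. In the periodic case, the model is finite. ∎

### Proof of Theorem 13

Let $\gamma\in\Gamma$ not be inclusive. Choose $u_0$ and an inclusion-minimal set $U=\{u_0,\dots,u_k\}$ such that $\gamma(u_0,\{u_0\})$ is true and $\gamma(u_0,U)$ is false. Use fresh atoms to partition the worlds into colours $\kappa_c$, for $c\in\mathbb Z_{k+1}$.

Let $J_c$ be an instance of $\gamma$ whose propositional arguments have value $u_0$ at $s$-worlds and value $u_i$ at $\neg s$-worlds of colour $c+i$. Consider a world that satisfies $s$ or has colour $c$. By minimality of $U$, an agent lies outside $J_c$ there iff her class contains $\neg s$-worlds of all colours other than $c$.

In $\rho_{\mathcal T}$ and $\rho^{\mathrm{rec}}_{\mathcal T}$, with rigid sorts, replace $Ks$ by $J_0$ and add the conjunct
$$C_\top\bigwedge_c(\neg s\land\kappa_c\to C_{J_c}\neg s).$$
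This conjunct forces $J_0(x)=(Ks)(x)$ at every $s$-world $x$. Indeed, an agent who knows $s$ lies in $J_0(x)$. If $a$ does not know $s$, take a $\neg s$-world $y\sim_a x$, say of colour $c$. Since $x\models s$, the conjunct gives $a\notin J_c(y)$. So her class contains $\neg s$-worlds of all colours, and $a\notin J_0(x)$.

The original formulae evaluate $Ks$ only at $s$-worlds. So every model of a new formula is a model of the corresponding original one.

Conversely, take a model of an original formula. Replace each world $w$ by copies $(w,c)$, one of each colour, and put $(w,c)\sim_a(w',c')$ iff $w\sim_a w'$. Paths project and lift, so the original formula remains true. The group $J_c$ is empty at $\neg s$-worlds of colour $c$. So the added conjunct holds, and with it the new formula. Finiteness is preserved. Property (U) now follows from Lemma 12 and the two results on tilings. ∎

### Proof of Corollary 14

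By Theorems 5, 9 and 13, only membership in $\Sigma^1_1$ remains to be shown. If the agent logic is contained in $\mathcal{ALC}$, the semantics translates into two-sorted $L_{\omega_1\omega}$, with a countable conjunction over path lengths for $C_\psi$. By the downward Löwenheim–Skolem theorem for that logic, a satisfiable formula has a countable model. So satisfiability asserts the existence of sets of natural numbers that code a model and the extensions of all subformulae, subject to the semantic clauses. These clauses are arithmetical. ∎

### Proof of Theorem 15

Membership in $\Sigma^1_1$ follows as above. Since $E$ is definable by Example 4, it suffices to prove (U) using $E$ and indices $K\phi$. The universal modality is $C_{K\top}$.

Take a world atom $b_d$ for each $d\in\mathsf{Srt}$. Let $\beta$ range over the complete conjunctions of literals in these atoms. Let $\beta_A$ retain the literals for sorts outside $A$. Let $\mathsf{near}(\beta)$ say that the current bit vector differs from $\beta$ in at most one place. We require at all worlds, for all $\beta$ and $A$,
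$$\beta\to E\,\mathsf{near}(\beta),\qquad\beta\to C_{K\beta_A}\beta_A.$$

Say that $a$ has sort $d$ at $x$ if $b_d$ is not constant on her class at $x$. By the first requirement, any two bit vectors in a class differ in at most one place. A hypercube has no triangles, so each class has at most two vectors, and $a$ has at most one sort at $x$.

At a $\beta$-world $x$, put $G_A(x)=(K\beta_A)(x)$. This is the set of agents with no sort outside $A$. Let $a\in G_A(x)$ and $x\sim_a y$. Then $y\models\beta_A$, and the second requirement gives $G_A(x)\subseteq G_A(y)$. In particular $a\in G_A(y)$, so the converse inclusion follows by symmetry. The model is therefore sorted.

The operators of the reduction are expressed by
$$C_A\phi=\bigwedge_\beta(\beta\to C_{K\beta_A}\phi),\qquad C^s_A\phi=\bigwedge_\beta(\beta\to C_{K(\beta_A\land s)}\phi).$$
So Lemma 12 extracts tilings from models of the translated formulae.

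Conversely, take a model with rigid sorts from Lemma 12. Use the worlds $(w,\beta)$, and put $(w,\beta)\sim_a(w',\beta')$ iff $w\sim_a w'$ and $\beta,\beta'$ agree outside the sort of $a$. Every agent then has her original sort everywhere, and both requirements hold. Paths project and lift, so the translated formula is true. Finiteness is preserved. ∎

### Proof of Theorem 16

We use rigid sorts throughout.

*Distributed knowledge and 'somebody knows'.* Let $F$ be either operator. Replace $Ks$ by a flexible atom $o$, and add
$$C_\top\Big(s\to\neg F_{\neg o}\,s\land\bigwedge_{d\in\mathsf{Srt}}C_{d\land o}\,s\Big).$$
At an $s$-world, the first conjunct implies that no agent outside $o$ knows $s$. The second implies that every agent in $o$ does. So $o$ coincides with $Ks$ wherever it is evaluated.

Conversely, in the models constructed for Lemma 12, interpret $o$ as $Ks$. At a cell or gate $w$, all agents outside $o$ consider the same shadow $w^-$ possible. This gives the first conjunct for both operators. Each group $d\land o$ consists of one link agent or one owned agent, which gives the second.

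*Names.* Let $n_0,n_1$ be the names, and write $\bar r=1-r$. Put
$$\mathsf{key}_r=d_r\land n_r,\qquad\mathsf{rest}_r=d_r\land\neg n_r.$$
Take world atoms $g_0,g_1$, and redefine $g=g_0\lor g_1$ and $\mathsf{cell}=\neg g$. Keep the conditions at the root, (T1), (T2) and (T9). Drop (T8). In (T6) and (T7), use as index the disjunction of the listed link sorts with $\mathsf{key}_0\lor\mathsf{key}_1$. Replace (T3)–(T5) by the following, for $r=0,1$:
$$\begin{aligned}
&\text{(N3)}&&C_{\ell\lor\mathsf{rest}_r}\neg g_r\quad\text{whenever }\ell\text{ preserves }r\\
&\text{(N4)}&&P_{\mathsf{key}_r}\big(\lambda\land g_r\land P_{\mathsf{key}_{\bar r}}(\lambda\land g_0\land g_1)\big)\ \land\ C_{\mathsf{key}_r\lor\mathsf{rest}_{\bar r}}\neg g_{\bar r}\\
&\text{(N5)}&&C_{G_L\lor\mathsf{key}_r\lor\mathsf{rest}_{\bar r}}\neg(\mathsf{col}_p\land g_0\land g_1).
\end{aligned}$$

Let $\mathrm{val}_r(x)$ now be the bearer of $n_r$ at $x$. We verify the conclusions of Lemma 11. Let $y$ be a cell with label $\lambda$. A key group has at most one member, so (N4) gives a path
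$$y\sim_{\mathrm{val}_r(y)}z\sim_b z',\qquad z\models\lambda\land g_r\land\neg g_{\bar r},\qquad z'\models\lambda\land g_0\land g_1,$$
where $\mathrm{val}_r(y)$ has sort $d_r$ and $b$ has sort $d_{\bar r}$. The second conjunct of (N4) forces $b=\mathrm{val}_{\bar r}(y)$.

If $x\approx_\ell y$ and $\ell$ preserves $r$, then (N3) at $x$ excludes $\mathrm{val}_r(y)$ from $\mathsf{rest}_r(x)$. So $\mathrm{val}_r(x)=\mathrm{val}_r(y)$.

Under the hypotheses of Lemma 11(2), with agreement in register $r$, the cell $x$ reaches $z$ through $(G_A\lor\mathsf{key}_r)(x)$. The claims about tiles follow from the modified (T6) and (T7). By (N5), $b\notin\mathsf{rest}_{\bar r}(x)$, so the other registers agree too. The first half of the proof of Lemma 12 now yields the tilings.

Conversely, given a tiling, keep the agents, positions, labels and ownership from the proof of Lemma 12. Give each position four worlds, one for each valuation of $g_0,g_1$. Link agents act on cells as before. At all four worlds, $n_r$ names the owned agent of sort $d_r$. She pairs the worlds of the position that differ only in $g_r$.

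Condition (N3) holds because all the cells reached own the same agent of sort $d_r$, and she is excluded from the group. Condition (N4) holds within each position.

For (N5), reaching the $g_0\land g_1$-world of a position requires both of its owned agents. If the position has the parity of the current column and owns the member of $\mathsf{key}_r$, then it lies in the current column. Its other owned agent is then excluded from the group.

The modified (T6) and (T7), and all remaining conditions, hold by the same arguments as before. The model is finite for a periodic tiling. ∎
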